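# Equilibrium Selection in Potential Games: Which Payoff-Based Gaussian Rules Learn the Global Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a potential game with continuous actions, agents can climb the potential by drawing Gaussian actions and shifting their means in proportion to the payoffs they receive. The average motion depends only on the potential. We ask whether the same holds for the equilibrium selected under slow cooling, and show that it does not. Strategically irrelevant terms in the utilities can make the agents settle, almost surely, arbitrarily near any prescribed strict Nash equilibrium that is a local maximum and an isolated critical point. We then classify the memoryless Gaussian rules that can learn global maximizers in all games of a broad non-concave class. They are exactly the rules whose variance is proportional to their sensitivity to the payoff. Such rules exist only if an upper bound on the payoffs is known. Among rules that only transform the payoff, there is essentially one: divide by the cost instead of multiplying by the payoff. It converges with the sharp cooling constant of simulated annealing and needs no communication, second evaluation, or added noise.

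## I. Introduction

Suppose that $N$ agents are to maximize a non-concave function $\phi(a_1,\dots,a_N)$, and that agent $i$ controls $a_i\in\mathbb R$. In the game-theoretic approach, a designer gives agent $i$ a utility

$$U_i(a)=\phi(a)+\nu_i(a_{-i}),\tag{1}$$

which makes $\phi$ a potential of the game. The terms $\nu_i$ do not affect anybody's incentives and are chosen for convenience. In finite games they also have no effect on the states selected by log-linear learning or its payoff-based version. These states are the global maximizers of $\phi$ [2], [3].

For continuous actions, Tatarenko [1, Algorithm 2] studied the payoff-based rule

$$a_i(t)\sim\mathcal N(\mu_i(t),\sigma_t^2),\qquad \mu_i(t+1)=\mu_i(t)+\epsilon_t\,U_i(a(t))\,\big(a_i(t)-\mu_i(t)\big).\tag{2}$$

In her notation $\epsilon_t=\gamma(t+1)\sigma^3(t+1)/\sigma^2(t)$. Her analysis uses the sampling noise to leave local minima and aims at local maxima. Related guarantees are also local [4], or rely on monotonicity of the game [5], [6]. If $\epsilon_t$ decreases slowly, however, the same noise lets the agents leave local maxima. *Which equilibrium do they then select, and which rules of this type always select the global maximum?*

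For a single objective, global convergence can be obtained by injecting noise [7], [8]. Sharp cooling constants are known for reversible chains and diffusions [9], [10]. The closest earlier work is that of Maryak and Chin [11], who give conditions under which simultaneous perturbation stochastic approximation converges globally without injected noise, again for a single objective. It is also known that state-dependent noise can change which state is the most stable. This was observed by Landauer [12] and analyzed for stochastic gradient descent in [13]. Related studies concern reward baselines [14] and learning automata in finite games [15].

In a game, each agent has her own noise level, and it depends on the others through $\nu_i$. Suppose that the weight $U_i$ in (2) is replaced by $g(U_i)$. The drift of agent $i$ is then proportional to $g'(U_i)\,\partial_i\phi$, and her variance to $g(U_i)^2$. She therefore moves at a temperature proportional to $g^2/g'$. This ratio is constant precisely for reciprocal weights, as in

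$$\mu_i(t+1)=\mu_i(t)+2\epsilon_t\,\frac{a_i(t)-\mu_i(t)}{b-U_i(a(t))},\qquad b>\sup U_i.\tag{3}$$

We prove that constant temperature is *necessary and sufficient* for global optimality, in a class of rules that also allows nonlinear updates and private randomization (Theorem 1). Sufficiency holds with the sharp cooling constant (Theorem 2). Every other rule misses the optimum by an arbitrarily large margin in some game, under every cooling schedule (Theorem 3). For rule (2), the choice of the terms $\nu_i$ can dictate the outcome (Theorem 4). We know of no earlier necessary and sufficient condition of this kind. As in [1], second derivatives of $\phi$ are not required.

Section II collects standard facts. Section III introduces the games and rules, states the classification, and proves two general estimates. Sections IV and V treat constant and non-constant temperature. Section VI gives an example, and Section VII concludes.

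**Notation:** $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line. A *test function* is a function on $\mathbb R^N$ with a bounded Lipschitz gradient.

## II. Preliminaries

We use three standard facts. For the first two, see the martingale theory in [19].

**Fact 1.** Let $X_t\ge0$ be adapted and integrable, with $\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t+c_t$ for constants $c_t\ge0$. Then $\Pr\{\max_{t\le n}X_t\ge y\}\le(\mathbb EX_0+\sum_{t<n}c_t)/y$. If $\sum_t c_t<\infty$, then $X_t$ has a finite limit almost surely.

**Fact 2 (Lévy).** Events $A_n\in\mathcal F_n$ occur infinitely often almost surely on $\{\sum_n\Pr(A_{n+1}\mid\mathcal F_n)=\infty\}$. For $A\in\mathcal F_\infty$, we have $\Pr(A\mid\mathcal F_n)\to\mathbf 1_A$ almost surely.

**Fact 3.** For probability measures $P,\tilde P$ and an event $A$ with $\tilde P(A)>0$,
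$$\log P(A)\ge-\frac{\mathrm{KL}(\tilde P\,\|\,P)+\log2}{\tilde P(A)}.$$
This follows from the data processing inequality for $\mathbf 1_A$.

## III. Game-Theoretic Setting

### A. Potential Games and General Assumptions

We study games of the form (1) under two assumptions.

**Assumption 1.** The gradient $\nabla\phi$ is bounded and Lipschitz. There are $K,\rho>0$ such that $\operatorname{sgn}(a_i)\,\partial_i\phi(a)\le-\rho$ whenever $|a_i|\ge K$.

**Assumption 2.** The critical set of $\phi$ has finitely many connected components $Z_j$. Any two points of a component are joined by a Lipschitz curve inside it.

Given Assumption 1, Assumption 2 holds for Morse functions and for real-analytic functions. Compared with [1], we make the inward drift strict and add the condition on curves.

Let $b\in(-\infty,\infty]$. A game is *$b$-admissible* if both assumptions hold and each $U_i$ is continuous, grows at most linearly in absolute value, and satisfies $\sup U_i<b$.

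Put $f=\max\phi-\phi$. This function is coercive and takes a constant value $f_j$ on $Z_j$. Let $h_{ij}$ be the infimum, over continuous paths from $Z_i$ to $Z_j$, of the maximum of $f$ on the path. Following [9], define the *critical depth*
$$d^*=\max_i\ \min_{j:\,f_j=0}\ (h_{ij}-f_i).$$

### B. Memoryless Payoff-Based Rules

Let $\omega=(\xi,\zeta)$ be a standard Gaussian vector in $\mathbb R^2$. The coordinate $\xi$ drives exploration, and $\zeta$ is available for private randomization. The agents use a measurable function $F(u,\omega)$, defined for $u<b$, as follows.

> **Algorithm 1.** Start from $\mu(0)\in\mathbb R^N$. In round $t$, every agent $i$
> 1. draws an independent copy $\omega_i(t)=(\xi_i(t),\zeta_i(t))$ of $\omega$;
> 2. plays $a_i(t)=\mu_i(t)+\sigma_t\xi_i(t)$ and observes $U_i(a(t))$;
> 3. sets $\mu_i(t+1)=\mu_i(t)+\epsilon_t\sigma_tF\big(U_i(a(t)),\omega_i(t)\big)$.

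Define
$$g(u)=\mathbb E[\xi F(u,\omega)],\qquad m(u)=\mathbb E[\xi\,\partial_uF(u,\omega)],\qquad v(u)=\mathbb EF(u,\omega)^2.$$

**Definition 1.** The function $F$ is a *rule* if it is $C^2$ in $u$, satisfies $\mathbb EF=0$, $m>0$ and $v<\infty$, and for every $b'<b$ there is $C$ such that, for $u\le b'$,
$$|F|\le C\sqrt v\,(1+\|\omega\|),\qquad|\partial_uF|+|\partial^2_uF|\le Cm\,(1+\|\omega\|),\qquad m\le C.\tag{4}$$
Its *temperature* is $T(u)=v(u)/(2m(u))$. The rule is *linear* if $F=g(u)\xi$.

Thus a constant payoff causes no drift, and better payoffs attract. By (4), $g'=m$ and $v$ is continuous. For $u\le b'$ we also have $|m'|\le Cm$ and $|F|\le C(1+|u|)(1+\|\omega\|)$.

Rule (2) is linear with $T(u)=u^2/2$. Rule (3) is linear with $T\equiv1$. Multiplying $F$ by a positive constant multiplies $T$ by that constant, so a constant temperature can be normalized to $1$.

Put $\alpha_t=\epsilon_t\sigma_t^2$ and $\tau_t=\sum_{s<t}\alpha_s$. All durations below are measured on the clock $\tau$. A *cooling schedule* is a pair of deterministic positive sequences such that $\epsilon_t$ is non-increasing, $\epsilon_t\to0$, $\sigma_t\to0$ and $\tau_t\to\infty$. It has *depth* $D\in(0,\infty)$ if $\epsilon_t\log\tau_t\to D$. In that case, comparison with $\int\tau^{-1-c}\,d\tau$ gives
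$$\sum_t\alpha_te^{-L/\epsilon_t}<\infty\qquad\text{for every }L>D.\tag{5}$$

**Definition 2.** A rule is *globally optimal* if every $b$-admissible game has a cooling schedule under which $\phi(\mu(t))\to\max\phi$ in probability from every initial state.

**Theorem 1.**

(a) *A rule is globally optimal if and only if its temperature is constant.*

(b) *If $b=\infty$, no rule is globally optimal.*

(c) *If $b<\infty$, the globally optimal linear rules are exactly those with $g(u)=\kappa/(\hat b-u)$, where $\kappa>0$ and $\hat b\ge b$. Every rule with $T\equiv1$ satisfies $0<g(u)\le2/(b-u)$.*

*Proof.* Part (a) follows from Theorems 2 and 3 below.

Suppose that $T\equiv1$. The Cauchy–Schwarz inequality gives the Riccati inequality
$$2g'=v\ge g^2,\tag{6}$$
with equality for linear rules. Hence $(-2/g)'\ge1$ wherever $g\ne0$. If $g(u_0)\le0$, then $-2/g$ is positive on $(-\infty,u_0)$ and has derivative at least $1$ there, which is impossible. So $2/g$ is positive and has derivative at most $-1$. This forces $b<\infty$ and $2/g(u)\ge b-u$. For a linear rule we get $2/g(u)=\hat b-u$, and these weights satisfy Definition 1. Together with (a), this proves (b) and (c). ∎

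**Remark 1.** The function $F$ does not depend on time. Schemes that inject noise dominating the sampling noise by an unbounded factor, as in [8], lie outside this class. Theorem 1 makes no claim about them.

### C. Estimates Common to All Rules

Fix a rule and a $b$-admissible game. Write $m_i(x)=m(U_i(x))$, and define $v_i$ and $T_i$ likewise. Put $\beta_i=-m_i\,\partial_if$ and
$$H(x,\lambda)=\sum_i\Big(\beta_i\lambda_i+\tfrac12v_i\lambda_i^2\Big)=\sum_im_i\lambda_i\,(T_i\lambda_i-\partial_if).$$
A step from $x$ equals $\epsilon\sigma Y$, where $Y_i=F(U_i(a),\omega_i)$ and $a_j=x_j+\sigma\xi_j$. We write $\alpha=\epsilon\sigma^2$. In this subsection, $o(1)$ refers to $(\epsilon,\sigma)\to0$.

**Lemma 1.** *Let $\mathbb E_i$ denote expectation over $\omega_i$ alone, and let $a^0=(x_i,a_{-i})$. Uniformly in $a^0\in\mathbb R^N$,*
$$\mathbb E_iY_i=\sigma\,m_i(a^0)\,\big(\partial_i\phi(a^0)+O(\sigma)\big).\tag{7}$$
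*Let $Q$ be compact, $S$ a test function, and $r,L>0$. For small $\epsilon,\sigma$, uniformly in $x\in Q$ and $0<k\le1/\epsilon$,*
$$\mathbb E\,e^{k[S(x+\epsilon\sigma Y)-S(x)]}\le e^{k\alpha[H(x,\nabla S(x))+o(1)]},\tag{8}$$
$$\Pr\{\epsilon\sigma\|Y\|>r\}\le\alpha\,e^{-L/\epsilon}.\tag{9}$$

*Proof.* Put $u_0=U_i(a^0)$ and $\Delta=U_i(a)-u_0$. By (1), $|\Delta|\le C\sigma|\xi_i|$ and $\Delta=\sigma\xi_i\,\partial_i\phi(a^0)+O(\sigma^2\xi_i^2)$. Taylor's formula, (4) and $|m'|\le Cm$ give
$$Y_i=F(u_0,\omega_i)+\partial_uF(u_0,\omega_i)\Delta+O\big(m(u_0)\,e^{C|\Delta|}\Delta^2(1+\|\omega_i\|)\big).$$
Taking $\mathbb E_i$ proves (7).

On $Q$ we have $\|Y\|\le C(1+\sum_j\|\omega_j\|^2)$, so $\mathbb Ee^{c\|Y\|}\le C$. The probability in (9) is therefore at most $Ce^{-cr/(\epsilon\sigma)}$, which proves (9). By (7) and dominated convergence, uniformly on $Q$,
$$\mathbb EY=\sigma(\beta(x)+o(1)),\qquad\mathbb EY_iY_j=v_i(x)\mathbf 1_{i=j}+o(1).\tag{10}$$
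The exponent $X$ on the left of (8) satisfies $|X|\le Ck\epsilon\sigma\|Y\|$ and $X=k\epsilon\sigma\,\nabla S\cdot Y+O(k\epsilon^2\sigma^2\|Y\|^2)$. Expanding $e^X$ to second order gives
$$\mathbb Ee^X=1+k\alpha\Big[\beta\cdot\nabla S+\tfrac{k\epsilon}2\sum_iv_i(\partial_iS)^2+o(1)\Big].$$
Since $k\epsilon\le1$, (8) follows. ∎

From now on, all games considered have $v_i>0$ everywhere. Following Freidlin and Wentzell [16], assign to a Lipschitz path $\psi$ the cost
$$I(\psi)=\int\sum_i\frac{(\dot\psi_i-\beta_i(\psi))^2}{2v_i(\psi)}\,ds.$$
Let $V(x,y)$ be the infimum of $I$ over paths of any duration from $x$ to $y$. It has three elementary properties.

- **(V1)** $V$ satisfies the triangle inequality and is locally Lipschitz. For the latter, use segments traversed at unit speed.
- **(V2)** $V$ vanishes between points of the same $Z_j$, since a curve in $Z_j$ can be traversed slowly. We may therefore use $Z_j$ as an argument of $V$.
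- **(V3)** Every $x$ has $V(x,Z_j)=0$ for some $Z_j$ in the component of $\{f\le f(x)\}$ containing $x$. Indeed, a solution of $\dot\psi=\beta(\psi)$ costs nothing and satisfies $\frac d{ds}f(\psi)\le-c\|\nabla f(\psi)\|^2$. It therefore has a critical limit point.

Given $\Theta\ge1$, write $t^+=\min\{s:\tau_s\ge\tau_t+\Theta\}$.

**Lemma 2.** *Let $Q$ be compact, $z$ a critical point, and $\delta>0$. Fix any sufficiently large $\Theta$, and then any $r>0$. If $\epsilon_s$ is non-increasing and $\sup_{s\ge t}(\epsilon_s+\sigma_s)$ is small enough, then for all $x\in Q$,*
$$\Pr\{\|\mu(t^+)-z\|<r\mid\mu(t)=x\}\ge\exp\big(-(V(x,z)+\delta)/\epsilon_{t^+}\big).$$

*Proof.* Piecewise linear interpolation approximates the cost of a Lipschitz path. Choose nearly optimal piecewise linear paths to $z$ from a fine finite net of $Q$, and join each $x$ to the net at unit speed. This gives paths $\psi$ with $I(\psi)\le V(x,z)+\delta/2$. Their durations, speeds and numbers of pieces are bounded uniformly in $x$. Let $\Theta$ exceed all the durations, and let $\psi$ rest at $z$ afterwards, at no cost.

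Define a new law $\tilde P$ as follows. As long as the process has stayed within distance $1$ of $\psi$, weight the law of step $s$ by a density proportional to $e^{\sigma_s\lambda\cdot Y}$, where
$$\lambda_i=\frac{\dot\psi_i(\tau_s-\tau_t)-\beta_i(\mu(s))}{v_i(\mu(s))}.$$
These vectors are bounded. By (10), the weighted step has mean $\alpha_s(\dot\psi+o(1))$ and second moment $O(\epsilon_s\alpha_s)$. Its relative entropy is $\sigma_s^2\big(\frac12\sum_iv_i\lambda_i^2+o(1)\big)$.

Doob's inequality shows that $\max_{t\le s\le t^+}\|\mu(s)-\psi(\tau_s-\tau_t)\|\to0$ in $\tilde P$-probability, uniformly in $x$. The event in the lemma thus has $\tilde P$-probability $1-o(1)$. Since $\sigma_s^2\le\alpha_s/\epsilon_{t^+}$, the chain rule and bounded convergence bound the total relative entropy by $(I(\psi)+o(1))/\epsilon_{t^+}$. Fact 3 completes the proof. ∎

## IV. Rules with Constant Temperature

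### A. Constant Temperature: Convergence Result

**Theorem 2.** *Consider a rule with $T\equiv1$, a $b$-admissible game, a cooling schedule of depth $D$, and any initial state.*

(a) *If $D>d^*$, then $\mu(t)$ and $a(t)$ converge in probability to the set of global maximizers of $\phi$.*

(b) *If $D<d^*$, then $\limsup_t\phi(\mu(t))<\max\phi$ with positive probability.*

**Remark 2.** The schedule $\sigma_t=(t+1)^{-p}$, $\epsilon_t=c/\log(t+2)$, with $0<p<1/2$, has depth $c(1-2p)$. The threshold for $c$ is therefore $d^*/(1-2p)$, whatever the terms $\nu_i$ are. By shifting these terms, one may also let each agent use her own bound $b$ in (3).

### B. Proof of the Convergence Result

The process need not be reversible. We use instead the following consequences of $v_i=2m_i$:
$$H(x,\nabla f)=0,\qquad H(x,\tfrac12\nabla f)=-\tfrac14\sum_im_i(\partial_if)^2,\qquad V(y,x)-V(x,y)=f(x)-f(y).\tag{11}$$
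The last identity holds because the integrands of $I$ at velocities $\dot\psi$ and $-\dot\psi$ differ by $\dot\psi\cdot\nabla f$.

**Lemma 3.** *Under the hypotheses of Theorem 2, $\sup_t\|\mu(t)\|<\infty$ almost surely.*

*Proof.* For $0<\theta\le1$ and $R>K$, let
$$\Psi_t(y)=\epsilon_t\log\big(1+e^{\theta(y-R)/\epsilon_t}\big).$$
This function is non-increasing in $t$ and is at least $\theta(y-R)_+$. Since $0\le\Psi_t''\le\theta\Psi_t'/\epsilon_t$,
$$\Psi_t(y+w)-\Psi_t(y)\le\Psi_t'(y)\Big(w+\frac{\theta w^2}{2\epsilon_t}e^{\theta|w|/\epsilon_t}\Big).$$
By (4), $|Y_i|\le C\sqrt{m_i(a)}\,(1+\|\omega_i\|)$ and $m_i(a)\le\min\{C,\,m_i(a^0)e^{C|\xi_i|}\}$. Hence $\mathbb E_iY_i^2e^{|Y_i|}\le Cm_i(a^0)$. With (7), this gives
$$\mathbb E_i\Psi_{t+1}(x_i+\epsilon_t\sigma_tY_i)-\Psi_t(x_i)\le\alpha_t\Psi_t'(x_i)\,m_i(a^0)\big(\partial_i\phi(a^0)+C\sigma_t+C\theta\big).$$
Fix $\theta$ small and take $t$ large. The right side is negative for $x_i\ge K$. For $x_i<K$ it is at most $C\alpha_te^{-\theta(R-K)/\epsilon_t}$, which is summable by (5) if $R$ is large. By Fact 1, $\mu_i(t)$ is bounded above. The lower bound is symmetric. ∎

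We next study the motion between critical components. A *well* is a connected component $G$ of $\{f<h\}$, where $h$ is not a critical value. Number the critical components in $G$ as $Z_1,\dots,Z_M$, and put
$$f_G=\min_Gf,\qquad O=\{j\in[M]:f_j=f_G\},\qquad d_G=\max_{i\in[M]}\min_{j\in O}(h_{ij}-f_i).$$
Fix $\delta>0$ so small that $\delta'=(8M+4)\delta$ is less than $f_j-f_G$ for all $j\notin O$. Take $\Theta$ from Lemma 2 for $Q=\bar G$ and one point of each $Z_j$. Choose $r$ so that the open $r$-neighborhoods $B_j$ of the $Z_j$ are disjoint and lie in $G$. Require also that $f$ and each $V(\cdot,Z_j)$ vary by at most $\delta$ over distance $r$ near $\bar G$. Let $B=\bigcup_jB_j$.

Start the process in $G$ at a late round $t_0$, and put $k=1/\epsilon_{t_0}$. We shall need it only until the clock reaches $4\tau_{t_0}$, so we keep $\epsilon$ and $\sigma$ constant after that time. As $t_0\to\infty$, we then have $k\epsilon_s\to1$ uniformly in $s\ge t_0$, and $\tau_{t_0}=e^{k(D+o(1))}$.

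We divide the trajectory as follows.

- The process is *killed* at the first step that leaves $G$ or is longer than $r$.
- Its first round in $B$ is a *visit*. After a visit at round $t$, the next visit is the first $s\ge t^+$ with $\mu(s)\in B$. A visit in $B_j$ has type $j$. Killing counts as a final visit, of type $\dagger$.
- A *leg* is the period between consecutive visits, or before the first visit.
- An *excursion* runs from a visit to the next visit with type in $O\cup\{\dagger\}$.

**Lemma 4.** *There are an integer $\Theta_2$ and $c>0$ such that the following hold for large $t_0$, conditionally on the past.*

1. *The expected time from the start to a visit with type in $O\cup\{\dagger\}$ is at most $e^{k(d_G+\delta')}$.*
2. *For $s>0$, an excursion from $O$ lasts longer than $\Theta_2+s$ with probability at most $e^{-ck}/s$.*
3. *An excursion from $O$ ends by killing with probability at most $e^{-k(h-f_G-\delta')}$.*

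*Proof. Step 1: a single leg.* By (11), $H(x,\nabla f/2)\le-2c_1<0$ on $\bar G\setminus B$. By (8), $\exp\big(k[f(\mu(s))/2+c_1\tau_s]\big)$ is a supermartingale while the process remains in $G\setminus B$. With $\Theta_1=\Theta+1+h/(2c_1)$, it follows that
$$\Pr\{\text{a leg lasts longer than }\Theta_1+s\}\le e^{-c_1ks},\qquad s\ge0.\tag{12}$$
In particular, legs have bounded expected duration. Next apply (8) with $S=f$, and use Fact 1. For any fixed $\Theta'$, and up to killing,
$$\Pr\{f\text{ exceeds its starting value by at least }y\text{ within time }\Theta'\}\le e^{-k(y-o(1))}.\tag{13}$$

Put $h_{i\dagger}=h$. After a visit of type $i$,
$$\Pr\{\text{the next type is }j\}\le e^{-k(h_{ij}-f_i-3\delta)},\qquad j\in[M]\cup\{\dagger\},\tag{14}$$
$$\Pr\{\text{the next type is }j\text{ or }\dagger\}\ge e^{-k(V(Z_i,Z_j)+3\delta)},\qquad j\in[M].\tag{15}$$
Inequality (15) follows from Lemma 2. For (14), discard the legs that last longer than $\Theta_1+h/c_1$ or contain a step longer than $r$. By (12) and (9), they have probability at most $Ce^{-kh}$. On any other leg ending with type $j$, join successive states by segments. The resulting path connects $B_i$ to $B_j$, or to $\partial G$ if $j=\dagger$. Some state therefore has $f\ge h_{ij}-\delta$. The starting value is at most $f_i+\delta$, so (13) gives (14).

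*Step 2: crossing a cut.* Let $A$ be a nonempty proper subset of $[M]$, and let $h_A=\min_{i\in A,\,j\in[M]\setminus A}h_{ij}$. We claim that
$$V(Z_i,Z_j)\le h_A-f_i+\delta\quad\text{for some }i\in A,\ j\in[M]\setminus A.\tag{16}$$
Since $h_A<h$, there is a path in $G$ from a component in $A$ to one outside $A$ on which $f\le h_A+\delta$. By (V3), this path is covered by the two closed sets
$$\{x:\min_{i\in A}V(x,Z_i)=0\},\qquad\{x:\min_{j\in[M]\setminus A}V(x,Z_j)=0\}.$$
Both meet the path, so they share a point $x$ on it. For the corresponding $i$ and $j$, (11) gives $V(Z_i,Z_j)\le V(Z_i,x)=f(x)-f_i$. This proves (16).

*Step 3: balancing crossings.* We use a balance across cuts, in the spirit of [17]. Consider an excursion starting with type $i_0$. Let $n_j$ be the expected number of its legs that start with type $j$. These numbers are finite by (15). Put $q_j=n_je^{kf_j}$.

Let $A\subset[M]\setminus O$ be nonempty. The number of legs leaving $A$ equals the number entering $A$, plus $\mathbf 1_{i_0\in A}$. By (15) and (16), the expected number leaving is at least $e^{-k(h_A+4\delta)}\min_Aq$. By (14), the expected number entering is at most $M^2e^{-k(h_A-3\delta)}\max_{[M]\setminus A}q$. Hence, for large $k$,
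$$\min_Aq\le e^{8k\delta}\max\Big\{\max_{[M]\setminus A}q,\ \mathbf 1_{i_0\in A}\,e^{kh_A}\Big\}.\tag{17}$$

Fix $j\notin O$. Put $\bar q=e^{kf_G}$ if $i_0\in O$, and $\bar q=\exp(k\min_{l\in O}h_{jl})$ otherwise. In both cases $\max_Oq\le\bar q$. Suppose that $q_j>e^{8Mk\delta}\bar q$. The nested sets
$$A_l=\{i:q_i>e^{8lk\delta}\bar q\},\qquad l=0,\dots,M,$$
then contain $j$ and avoid $O$. Two consecutive ones must coincide. For that set $A$ we have $\mathbf 1_{i_0\in A}e^{kh_A}\le\bar q$, so (17) fails. This contradiction shows that, for $j\notin O$,
$$n_j\le e^{-k(f_j-f_G-8M\delta)}\ \text{ if }i_0\in O,\qquad n_j\le e^{k(d_G+8M\delta)}\ \text{ if }i_0\notin O.\tag{18}$$

Claim 1 follows from the second bound, because legs have bounded expected duration. For claim 2, take an integer $\Theta_2\ge\Theta_1+1$. The expected excess of the excursion's duration over $\Theta_2$ is at most
$$\int_1^\infty e^{-c_1ks}\,ds+C\sum_{j\notin O}n_j\le e^{-ck},$$
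and Markov's inequality applies. For claim 3, (14) bounds the probability by $\sum_jn_je^{-k(h-f_j-3\delta)}$. Now use $\sum_{j\in O}n_j=1$ and the first bound in (18). ∎

*Proof of Theorem 2.* (a) Fix $\eta>0$. By Lemma 3, some well $G$ contains all critical points and, with probability at least $1-\eta$, the whole trajectory. Then $f_G=0$ and $d_G=d^*$. Choose $\delta$ so that $d^*+\delta'<D$.

Given a large $t$, let $t_0$ be the first round with $\tau_{t_0}\ge\tau_t/2$. By (9) and (5), the probability that $\mu(t_0)\notin G$ or that killing occurs by round $t$ is at most $\eta+o(1)$. By claim 1 and Markov's inequality, outside a further event of probability $o(1)$ there is a visit with type in $O$ between $t_0$ and $t$.

Consider the last such visit. For each integer $l\ge0$, the clock interval $(\tau_t-l-1,\tau_t-l]$ contains at most one visit with type in $O$, and its round is a stopping time. If this visit is the last one, its excursion lasts longer than $l$. By claim 2, the values $l>\Theta_2$ contribute at most
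$$e^{-ck}(1+\log\tau_t)=o(1).$$
For each of the finitely many $l\le\Theta_2$, the visit has $f\le\delta$. By (13), the probability that it is followed by $f(\mu(t))\ge2\delta$ without killing is $o(1)$. Thus
$$\limsup_t\Pr\{f(\mu(t))\ge2\delta\}\le\eta.$$
Both $\delta$ and $\eta$ can be arbitrarily small. Since $f$ is coercive and $a(t)-\mu(t)\to0$ in probability, (a) follows.

(b) Let $i$ attain the maximum defining $d^*$. Choose a non-critical value $h\in(f_i+D,f_i+d^*)$, and let $G$ be the well containing $Z_i$. It contains no global maximizer, so $f_G>0$. Choose $\delta$ with $h-f_G-\delta'>D$.

Suppose that $\mu(t_0)\in\bigcup_{j\in O}B_j$. At most $\tau_{t_0}+1$ excursions from $O$ begin before clock time $2\tau_{t_0}$. By claims 2 and 3, with probability at least $1-\tau_{t_0}^{-c}$ none of them is killed or lasts longer than $\tau_{t_0}$. The process then stays in $G$ until its first visit with type in $O$ in the clock interval $[2\tau_{t_0},3\tau_{t_0}]$. Restart the argument at that visit.

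The total failure probability is at most $\sum_{n\ge0}(2^n\tau_{t_0})^{-c}$, which is less than $1$ for large $t_0$. By Lemmas 2 and 3, the starting condition holds with positive probability at arbitrarily late rounds. So with positive probability the process eventually stays in $G$. ∎

## V. Rules with Payoff-Dependent Temperature

### A. Payoff-Dependent Temperature: Selection Results

**Theorem 3.** *Let a rule have non-constant temperature, and let $\Lambda>0$. There is a $b$-admissible two-agent game with smooth utilities such that, for every cooling schedule and every initial state,*
$$\liminf_{t\to\infty}\Pr\{\phi(\mu(t))\ge\max\phi-\Lambda\}<1.$$

For rule (2), the potential and the outcome can both be prescribed. A point $z$ is a *strict Nash equilibrium* if each $z_i$ is the unique maximizer of $\phi(\cdot,z_{-i})$.

**Theorem 4.** *Let $N\ge2$ and let $\phi$ satisfy Assumptions 1 and 2. Let $z$ be a strict Nash equilibrium that is a local maximum and an isolated critical point of $\phi$, and let $\mathcal U$ be a neighborhood of $z$. For every sufficiently large $D$, there is a $0$-admissible game with potential $\phi$ having the following property. Under rule (2), with any cooling schedule of depth $D$ and any initial state, almost surely $\mu(t)\in\mathcal U$ for all large $t$.*

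**Remark 3.** Take $D>d^*$ in Theorem 4. In the same game and with the same schedule, rule (2) settles near $z$, while rule (3) converges to the global maximizers.

### B. Proofs of the Selection Results

Both proofs construct a region that is harder to leave than to enter. This comparison is analogous to Ellison's radius–coradius criterion [18].

**Definition 3.** Let $0\le D_0<D_1$. A bounded open set $G$ is a *$(D_0,D_1)$-trap* if there are a critical point $z\in G$ and a test function $S$ such that

- $S(z)=0$, $S\ge D_1$ on $\partial G$, and $H(x,\nabla S(x))<0$ on $\bar G\setminus\{z\}$;
- $V(x,z)\le D_0$ for all $x\in\mathbb R^N$.

Call a trajectory *non-escaping* if $\limsup_t\tau_t^{-1}\sum_{s<t}\alpha_s\mathbf 1\{\mu(s)\in Q\}>0$ for some compact $Q$.

**Lemma 5.** *Let $G$ be a $(D_0,D_1)$-trap, and fix any initial state.*

(a) *For every cooling schedule and every compact $Q$ disjoint from $G$, we have $\liminf_t\Pr\{\mu(t)\in Q\}<1$.*

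(b) *For a schedule of depth $D\in(D_0,D_1)$, almost every non-escaping trajectory eventually stays in $G$.*

*Proof.* Fix $0<\delta<(D_1-D_0)/5$ and put $D'=D_1-3\delta$. Choose $r$ so that $S$ varies by at most $\delta$ over distance $r$, and so that the ball $B$ of radius $r$ around $z$ lies in $G$. We first show that, for large $t$ and $x\in B$,
$$\Pr\{\mu\text{ leaves }G\text{ during rounds }t,\dots,n\mid\mu(t)=x\}\le e^{-D'/\epsilon_t}+2\sum_{t\le s<n}\alpha_se^{-D'/\epsilon_s}.\tag{19}$$

The function $\Phi_s=\min\{1,e^{(S-D_1+\delta)/\epsilon_s}\}$ is non-increasing in $s$. Apply (8) with $k=1/\epsilon_s$ on the set $G'=G\cap\{S<D_1-\delta\}$. Where $S\ge\delta$, the expected increment of $\Phi_s(\mu(s))$ is non-positive. Elsewhere in $G'$ it is at most
$$\sigma_s^2e^{-(D_1-2\delta)/\epsilon_s}\le\alpha_se^{-D'/\epsilon_s}.$$
A step of length at most $r$ that leaves $G'$ ends where $\Phi=1$. Fact 1 and (9) now give (19).

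(a) Suppose first that $\sum_s\alpha_se^{-D'/\epsilon_s}<\infty$. If $\Pr\{\mu(t)\in Q\}\to1$, then Lemma 2 brings the process to $B$ at a late round with positive probability. By (19), it then stays in $G$ forever with positive probability. This is a contradiction.

Suppose next that the sum diverges. For infinitely many integers $k$, the consecutive rounds with $k\le1/\epsilon_s<k+1$ then have total duration at least $e^{(D'-\delta/2)k}$. For large such $k$, choose among them rounds $t_0,\dots,t_n$ with $t_{j+1}=t_j^+$ and $n=\lceil e^{(D'-\delta)k}\rceil$. Let $j^*$ be the first index with $\mu(t_{j^*})\in B$, or $\infty$ if there is none.

By Lemma 2, the expected number of $j<\min\{j^*,n\}$ with $\mu(t_j)\in Q$ is at most $e^{(D_0+\delta)(k+1)}=o(n)$. By (19), the probability of leaving $G$ between $t_{j^*}$ and $t_n$ is $O(ne^{-D'k})=o(1)$. Hence $n^{-1}\sum_{j<n}\Pr\{\mu(t_j)\in Q\}\to0$ along these $k$. In this case the lower limit in (a) is zero.

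(b) Decrease $\delta$ so that $D_0+\delta<D<D'$. Fix a closed ball $Q$ of integer radius about the origin. Let $\theta_1$ be the first round in $Q$, and let $\theta_{n+1}$ be the first round in $Q$ at or after $\theta_n^+$. If the trajectory spends a positive upper fraction of its time in $Q$, then $\liminf_n\tau_{\theta_n}/n<\infty$.

By Lemma 2, there is $\kappa<1$ such that, for large $n$, the conditional probability of $\mu(\theta_n^+)\in B$ is at least $\tau_{\theta_n}^{-\kappa}$. These bounds decrease in $n$, and $n\tau_{\theta_n}^{-\kappa}$ is unbounded, so their sum diverges. By Fact 2, the process is in $B$ infinitely often. At those rounds, the conditional probability of staying in $G$ forever tends to $1$, by (19) and (5). The second part of Fact 2 finishes the proof. ∎

*Proof of Theorem 3.* We may assume that $v>0$. Indeed, if $v(u_0)=0$, then $g(u_0)=0$, so $g<0$ and $v>0$ on $(-\infty,u_0)$. By the argument following (6), $T$ is not constant on this interval. We then replace $b$ by $u_0$.

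We construct a narrow diagonal ridge on which the payoffs can be set independently of the potential. The lower peak will be cold, with payoff $u_c$. The higher peak will be hot, with payoff $u_h$.

*Parameters.* Let $\ell(w)=\sqrt{1+w^2}-1$. We choose $u_c,u_h<b$, $A\ge2$ and $R,\kappa_0,\kappa_1>0$ such that
$$\kappa_1T(u_c)<1,\qquad\kappa_0T<1\ \text{ on }[u_c-\ell(R),u_c],\tag{20}$$
$$D_1:=\min\{\kappa_1(A-1),\ \kappa_0\ell(R)\}>\frac{A+\Lambda+1}{T(u_h)}.\tag{21}$$
If $T$ is unbounded, first satisfy (20) and then take $T(u_h)$ large. If $T$ is bounded, choose $T(u_c)<1/\kappa_1<T(u_h)$ and $\kappa_0<1/\sup T$, and then take $A$ and $R$ large.

*The game.* Let $p$ be smooth, with $p'$ and $p''$ bounded, and
$$p(0)=0,\qquad p(\pm1)=A,\qquad p(2)=-\Lambda-1.$$
Require $p'<0$ on $(-\infty,0)\cup(1,2)$ and $p'>0$ on $(0,1)\cup(2,\infty)$. Let $u(\cdot)$ be smooth and monotone, equal to $u_c$ on $(-\infty,1]$ and to $u_h$ on $[1+\eta,\infty)$. By (21), for small $\eta>0$,
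$$D_0:=\int_1^2\frac{|p'(s)|}{T(u(s))}\,ds<D_1.$$
For a large $n$, put $s=(x_1+x_2)/2$ and $w=n(x_1-x_2)/2$. Define
$$\phi=-p(s)-\ell(w)-\chi(x_1)-\chi(x_2),$$
$$U_1=\phi+p(x_2)+u(x_2),\qquad U_2=\phi+p(x_1)+u(x_1).$$
Here $\chi$ is smooth, even and convex, and vanishes on $[-3,3]$. It is eventually affine, with slope larger than the Lipschitz constant of $p(s)+\ell(w)$. Assumption 1 then holds.

The difference $\partial_2\phi-\partial_1\phi$ has the sign of $w$. It follows that the critical points are exactly $(0,0)$, $(1,1)$ and $(2,2)$. Moreover,
$$U_i\le\max\{u_c,u_h\}+\sup_w\big(\|p'\|_\infty|w|/n-\ell(w)\big)<b$$
for large $n$. The game is therefore $b$-admissible.

*Entering the trap.* On the diagonal with $0\le s\le2$, we have $U_i=u(s)$ and $\beta_i=-m(u(s))p'(s)/2$. Along $\dot\psi=-\beta(\psi)$, the integrand of $I$ equals $p'(s)\dot s/T(u(s))$. By (V1), $V((2,2),(1,1))\le D_0$. Following $\beta$ gives $V((1,1),(0,0))=0$. By (V3), $V(x,0)\le D_0$ for every $x$.

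*Leaving the trap.* Take $-1<s_-<0<s_+<1$ with $p(s_\pm)=A-1$. Put
$$G=\{s_-<s<s_+,\ |w|<R\},\qquad S=\kappa_1p(s)+\kappa_0\ell(w).$$
Then $S(0)=0$ and $S\ge D_1$ on $\partial G$. On $\bar G$, both utilities equal $\bar u+O(1/n)$, where $\bar u=u_c-\ell(w)$. Write $P=p'(s)$ and $W=n\ell'(w)$. The partial derivatives of $f$ are $(P\pm W)/2$, and those of $S$ are $(\kappa_1P\pm\kappa_0W)/2$. Uniformly on $\bar G$, as $n\to\infty$,
$$H(x,\nabla S)=-\frac{m(\bar u)}2\Big[\kappa_1\big(1-\kappa_1T(\bar u)\big)P^2+\kappa_0\big(1-\kappa_0T(\bar u)\big)W^2\Big]+o(1)(P^2+W^2).$$
By (20), the coefficient of $W^2$ in the bracket is bounded below by a positive constant. So is that of $P^2$ when $|w|\le w_0$, for some $w_0>0$ independent of $n$. When $|w|>w_0$, we have $|W|\ge n\ell'(w_0)$, while $P$ is bounded. For large $n$, therefore, $H(x,\nabla S)<0$ on $\bar G\setminus\{0\}$.

Thus $G$ is a $(D_0,D_1)$-trap. We have $\phi\le0$ on $G$ and $\max\phi=\Lambda+1$. Lemma 5(a), with $Q=\{\phi\ge1\}$, proves the theorem. ∎

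*Proof of Theorem 4.* Let $e_i(a_{-i})=\min_{a_i}f(a_i,a_{-i})$. This function is Lipschitz, and the minimum is attained in $[-K,K]$. The point $z$ is both a strict local minimum of $f$ and a strict equilibrium. Hence $e_i(z_{-i})=f(z)$, and $e_i>f(z)$ on a punctured neighborhood of $z_{-i}$.

Choose a bounded continuous function $\tilde e_i(a_{-i})$ that equals $e_i-f(z)$ near $z_{-i}$ and is positive except at $z_{-i}$. For $\delta>0$, define
$$U_i=-(f-e_i+\tilde e_i+\delta).$$
This is a $0$-admissible game with potential $\phi$, and $|U_i(a)|\le C(1+|a_i|)$. The function $f-e_i+\tilde e_i$ is positive except at $z$. Near $z$, every utility equals $-J$, where $J=f-f(z)+\delta$. For rule (2) we have $m_i=1$ and $v_i=U_i^2>0$.

*The trap.* Let $G$ be the component of $\{f<f(z)+\eta\}$ containing $z$. Fix $\eta$ so small that $\bar G$ lies in $\mathcal U$, contains no other critical point, and has a neighborhood on which $U_i=-J$. Take a test function equal to $S=1/\delta-1/J$ near $\bar G$. Then
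$$H(x,\nabla S)=-\frac{\|\nabla f\|^2}{2J^2}\ \text{ on }\bar G,\qquad S\ge D_1:=\frac1\delta-\frac1\eta\ \text{ on }\partial G.$$
Join every other critical component to a point of $G$ by a fixed segment avoiding $z$. On these segments, $v_i$ is bounded below independently of $\delta$. By (V3), $V(\cdot,z)=0$ on $G$, and then $V(\cdot,z)\le D_0$ everywhere, with $D_0$ independent of $\delta$. Given $D>D_0$, choose $\delta$ so that $D_1>D$. By Lemma 5(b), it remains to show that almost every trajectory is non-escaping.

*No escape.* Let $\chi$ be an even convex $C^2$ function that vanishes on $[-K,K]$ and has slope $1$ on $[K+1,\infty)$. The step $w=\epsilon\sigma Y_i$ from $y=x_i$ satisfies $|w|\le C\epsilon\sigma(1+|y|)(1+\xi_i^2)$. Consider the remainder $\chi(y+w)-\chi(y)-\chi'(y)w$.

- If $|y|\le2K+2$, its expectation is $O(\epsilon^2\sigma^2)=o(\alpha)$.
- If $|y|>2K+2$, it is at most $2|w|\,\mathbf 1\{|w|\ge|y|/2\}$. Its expectation is at most $C|y|e^{-c/(\epsilon\sigma)}\le\alpha e^{-(D+1)/\epsilon}\chi(y)$.

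Put $X_t=\sum_i\chi(\mu_i(t))$, $c_t=\alpha_te^{-(D+1)/\epsilon_t}$ and $Q=[-K-1,K+1]^N$. Each $X_t$ is integrable. By (7) and Assumption 1, for large $t$,
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1+c_t)X_t+\alpha_t\big(o(1)-\rho\,\mathbf 1\{\mu(t)\notin Q\}\big),$$
with a deterministic $o(1)$. Multiply by $\prod_{s>t}(1+c_s)$, which tends to $1$ by (5), take expectations, and sum. This gives
$$\mathbb E\sum_{s<t}\alpha_s\mathbf 1\{\mu(s)\notin Q\}=o(\tau_t).$$
By Fatou's lemma, almost every trajectory is non-escaping. ∎

## VI. Illustrative Example

The flow control game of [1, Section VI] has reward factors $r_i\in(0,1]$, costs $c_i(a_i)=3\log(1+e^{a_i})-a_i$, and
$$\phi=\log\Big(1+\sum_ir_ie^{a_i}\Big)-\sum_ic_i(a_i),\qquad U_i=\log\Big(1+\frac{r_ie^{a_i}}{1+\sum_{j\ne i}r_je^{a_j}}\Big)-c_i(a_i).$$
The potential is real-analytic and has bounded first and second derivatives. With $y_i=e^{a_i}/(1+e^{a_i})$, we have $1-3y_i\le\partial_i\phi\le2-3y_i$. Assumptions 1 and 2 therefore hold. Also,
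$$U_i\le a_i-2\log(1+e^{a_i})\le-\log4,$$
so the game is $0$-admissible.

Here rule (2) moves each mean *away from* the action just played, by an amount proportional to the cost $|U_i|$. Rule (3) moves it *toward* that action:
$$\mu_i(t+1)=\mu_i(t)+2\epsilon_t\,\frac{a_i(t)-\mu_i(t)}{|U_i(a(t))|}.$$
Take $\sigma_t=(t+1)^{-1/4}$ and $\epsilon_t=c/\log(t+2)$ with $c>2d^*$. By Theorem 2, the joint action converges in probability to the set of global maximizers. The agents use exactly the information required by rule (2).

## VII. Conclusion

Under payoff-based Gaussian learning, two games with the same potential can lead to different equilibria, because payoff levels determine the agents' temperatures. A memoryless rule can learn global maximizers in all admissible games exactly when its temperature is independent of the payoff. This condition requires an upper bound on the payoffs and singles out the reciprocal among payoff transformations. The results are asymptotic and assume exact payoff observations. They leave open the critical case $D=d^*$ and the corresponding classification for two-point rules.
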